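# A zero-sum game in which stochastic replicator dynamics has uncomputable fixation probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under deterministic replicator dynamics in a two-player zero-sum game, linear programming decides which strategies die out and whether play converges to a pure profile. We show that payoff noise can make both questions undecidable. We use the Itô model of Foster and Young, as studied by Engel and Piliouras, with independent shocks of unit intensity. We construct one zero-sum game with rational payoffs, whose only Nash equilibrium is the uniform profile, in which this process simulates a universal computer. From every computable interior initial condition, including the equilibrium, the probability of converging to a certain corner is Turing equivalent to the halting problem. This number is also the weight of that corner in every limit measure. When the initial condition is given as input, convergence with probability at least 0.99 cannot be algorithmically distinguished from convergence with probability at most 0.01. The analogous question for the extinction of a fixed strategy is undecidable even with a halting oracle. The payoffs are tuned to the noise level. For sufficiently weak or sufficiently strong rational noise intensities, the fixation probabilities of the same game are computable.

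## I. Introduction

Two-player zero-sum games owe much of their place in game theory to the fact that their predictions can be computed. The value and the optimal strategies solve a linear program. The same program governs learning by replicator dynamics. Interior orbits usually do not converge, but a strategy dies out exactly when no equilibrium uses it [3, 4]. In particular, play converges to a pure profile exactly when that profile is the only equilibrium.

Payoffs are rarely free of noise, so it matters how much of this picture survives random shocks. Engel and Piliouras [1] studied this for the stochastic replicator equation of Foster and Young [2]. They characterized its invariant measures as convex combinations of Dirac measures at the corners of the strategy space, and discussed which corners attract for small and for large noise. To obtain a prediction from this characterization, one still has to find the weights that the process gives to the corners. They also singled out intermediate noise as a regime where general predictions seem difficult, and left it open. This raises the following questions.

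*Given a zero-sum game, a noise level and an initial condition, can one compute the weights of the limiting measures? Can one at least tell whether play settles down, and which strategies survive?*

**Our results.** In general, the answer to each question is no. We work with the simplest noise in [1], in which every strategy receives an independent payoff shock of intensity $\sigma$. For every counter machine we construct a rational zero-sum game in which the process with $\sigma=1$ runs that machine (Theorem V.1). From suitable initial conditions, the probability of ever making an error is as small as we wish, even during an infinite computation.

A universal machine then gives one fixed game with the following properties at $\sigma=1$ (Theorem V.2).

- From every computable interior initial condition, the limiting weight of one corner is an uncomputable number.
- With the initial condition as input, convergence to that corner cannot be predicted even with constant accuracy.
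- The extinction of one strategy cannot be predicted in this sense even with an oracle for the halting problem.

The uniform profile is the only Nash equilibrium of this game, so without noise no strategy dies out. For the same game, fixation probabilities are computable at weak and at strong rational noise levels (Proposition VI.1). The obstruction therefore lies in the intermediate regime. Our payoffs satisfy finitely many exact identities relative to $\sigma^2$, and we make no claim about generic games.

Two difficulties shape the proof. First, a single matrix drives both players, so every effect of a column on a row comes with a reverse effect. Second, the Itô correction rewards each strategy for the time during which it has been played. The state thus accumulates a record of the entire past, which tends to corrupt stored numbers. We construct a $4\times2$ subgame with a linear observable that is multiplied by an exact constant on each visit, independently of that record. These observables serve as registers, and they grow fast enough for the Brownian errors to be summable.

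## II. Related Work

**Stochastic replicator dynamics and noisy learning.** Mertikopoulos and Viossat [5] derived the Foster–Young equation from imitation. They identified the noise-adjusted payoffs that appear in (3.2) below, and proved the stability of their strict equilibria. Our Lemma III.3 is an effective form of that stability result. The aggregate-shock model of [6, 7] has a different drift. For regularized learning, drift towards the boundary or towards pure strategies is established in [8, 9, 10]. These works do not address computability.

**Computation in game dynamics.** Andrade, Frongillo and Piliouras [11] proved that deterministic replicator dynamics in general matrix games is Turing complete, using a simulation on an invariant submanifold. Closest to our result, Hirota [12] recently constructed a fixed game whose only equilibrium is strict and has a noncomputable basin probability under the deterministic dynamics. That cannot happen in a two-player zero-sum game, where a strict equilibrium attracts the whole interior. In our setting the noise creates the undecidability, the simulation survives Brownian forcing in every direction, and the uncomputable probability occurs at each computable interior point.

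**Noise and computability.** Deterministic systems can have uncomputable statistics [14], and stability of constrained random walks is undecidable [15]. On the other hand, Braverman, Grigo and Rojas [13] showed that uniformly spread noise on a compact space typically makes the ergodic measures computable. Our result is consistent with theirs. Replicator noise degenerates at the boundary, and our uncomputable quantities are the weights of the ergodic measures.

We borrow three standard ideas. Orbits near the boundary are approximately piecewise linear in logarithmic coordinates [16, 17]. Piecewise linear systems can store unbounded data in real coordinates [18]. Transition kernels can be compared through coupling and change of measure [19].

## III. Stochastic replicator dynamics in zero-sum games

This section introduces the model and three probabilistic lemmas. Their proofs are in the Appendix.

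### A. Model

Let $A=(a_{ij})$ be the $n\times m$ payoff matrix of the row player. Let $\mathcal D$ be the product of the two open simplices. We study the Itô equation

$$
\begin{aligned}
dX&=(\operatorname{diag}X-XX^\top)(AY\,dt+\sigma\,dW),\\
dY&=(\operatorname{diag}Y-YY^\top)(-A^\top X\,dt+\sigma\,d\tilde W),
\end{aligned}\tag{3.1}
$$

where $W,\tilde W$ are independent standard Brownian motions. A linear change of time turns $(A,\sigma)$ into $(A/\sigma^2,1)$. We take $\sigma=1$ until Section VI.

The *fixation probability* of a corner of $\overline{\mathcal D}$ is the probability that $(X(t),Y(t))$ converges to it. A real number or vector is *computable* if an algorithm approximates it to any requested accuracy.

### B. Scores and regular paths

By Itô's formula, $d\ln X_i$ equals $((AY)_i+X_i)\,dt+dW_i$ plus terms independent of $i$. Hence $X_i\propto e^{\xi_i}$ and $Y_j\propto e^{\eta_j}$, where the *scores* $Z=(\xi,\eta)$ solve

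$$
d\xi=(AY+X)\,dt+dW,\qquad d\eta=(-A^\top X+Y)\,dt+d\tilde W. \tag{3.2}
$$

We write this as $dZ=F(Z)\,dt+dB$, with semigroup $P_t$. The drift is bounded and Lipschitz, and

$$
F=\sum_{i,j}X_iY_jV(i,j),\qquad V(i,j)=(A\mathbf e_j+\mathbf e_i,\ -A^\top\mathbf e_i+\mathbf e_j).
$$

We call the coordinates of $V(i,j)$ the *rates* at the profile $(i,j)$. A player's *leader* is a strategy of maximal score. The *lag* of a strategy is its distance below the leader. The norm $\|\cdot\|$ is the maximum norm.

A *regular path* with itinerary $Q_0,\dots,Q_k$ is a continuous path $\zeta$, together with times $0=t_0<\dots<t_{k+1}=\tau$, such that:

1. Consecutive profiles differ in the strategy of exactly one player.
2. $\dot\zeta=V(Q_j)$ on $(t_j,t_{j+1})$.
3. On $[t_j,t_{j+1}]$, the two strategies in $Q_j$ are the unique leaders. The only exception is that the outgoing and incoming strategies tie at each switching time $t_1,\dots,t_k$.

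If $\zeta$ is regular, so is $t\mapsto S\zeta(t/S)$ for every $S>0$. If a lag closes at speed $\kappa$ before a switch, the outgoing strategy falls behind at speed $\kappa+2$ afterwards.

**Example III.1.** In Matching Pennies with payoffs $\pm a$ and $a>1/2$, regular paths go around the four corners. Here $\kappa=2a-1$, so after the initial segments each stay is longer than the previous one by the factor $(2a+1)/(2a-1)$.

**Lemma III.2 (Tracking).** *Let $\mathcal C$ be a compact set of starting points of regular paths $\zeta_z$. Suppose that they have a common itinerary, and that their switching and terminal times are continuous in $z$. There is $C$ such that, for $z\in\mathcal C$ and $S\ge C$, the process started at $Sz$ satisfies*

$$
\sup_{t\le S\tau(z)}\|Z(t)-S\zeta_z(t/S)\|\le CS^{2/3}
$$

*with probability at least $1-CS^{-1/3}$.*

Call a corner $(i,j)$ *stable* if $i$ and $j$ have strictly larger rates in $V(i,j)$ than all other strategies of their respective players.

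**Lemma III.3 (Capture).** *Let $A$ be rational, and let $h$ be the fixation probability of a stable corner. There is a continuous $\chi:\overline{\mathcal D}\to[0,1]$, equal to 1 exactly at that corner, such that*

$$
P_t\chi\le h\quad(t\ge0),\qquad P_t\chi\to h\quad(t\to\infty)
$$

*pointwise on $\mathcal D$. The numbers $P_t\chi(z)$ are computable uniformly in $t\in\mathbb N$ and in computable $z$.*

**Lemma III.4 (Comparison).** *For measurable $g$ with values in $[0,1]$ and any score vectors $z,z_0$,*

$$
(P_1g(z))^2\le e^{b^2}P_1g(z_0),\qquad b=|z-z_0|_2+2\sup|F|_2 .
$$

## IV. Zero-sum games that simulate counter machines

### A. Record machines

A counter machine has counters $1,\dots,d$ with values in $\mathbb N$, and a finite program. An instruction either increments a counter, or tests a counter for zero and decrements it if positive, or halts. The next instruction may depend on the test. We assume that there is one halting instruction, and that the input $w$ is placed in counter 1. Such machines are universal [20].

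Our registers can only grow, so we first change the machine model. A *record machine* has integer levels $\ell_0,\dots,\ell_{d+1}$, with maximum $N$. A *call* of register $\nu$ increases $\ell_\nu$ by one. Its outcome is 1 if this increases $N$, which we call a *record*, and 0 otherwise.

There are finitely many states. Each state $q$ has an *origin* $p(q)$, which is a register, and a *type* $o(q)\in\{0,1\}$. A non-halting state calls a register $\nu(q)$ and moves to $q^o$ on outcome $o$. We require

$$
p(q^o)=\nu(q)\ne p(q),\qquad o(q^o)=o, \tag{4.1}
$$

and that no state is a successor of one of its own successors.

**Lemma IV.1.** *Every counter machine is simulated by a record machine as follows. For input $w$ and any $N_0\ge4w+4$, start with $\ell_1=N_0-w$ and all other levels equal to $N_0$. Then at most $d+2$ consecutive calls fail to be records, and $\ell_\nu\ge3N/4$ always holds for every $\nu$. All halting runs end in the same state $*$.*

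*Proof.* Between instructions we keep $\ell_0=\ell_{d+1}=N$, and counter $\nu$ has value $N-\ell_\nu$. A *round* calls $0,1,\dots,d+1$ in this order. It begins with a record and preserves all counters. Translate each instruction into four rounds, followed by one of these operations.

- To increment counter $\nu$, perform a round omitting $\nu$.
- To test counter $\nu$, call $\nu$. On outcome 0 the counter was positive and has been decremented. On outcome 1 it was zero, and a round omitting $\nu$ restores the other counters.
- To halt, call register 0 and stop. This call is always a record.

A state consists of the position in this program, the last register called and the last outcome. The initial state has origin $d+1$ and type 0. Consecutive calls use different registers, and every cycle of the program contains four rounds. The structural requirements follow, as does the bound on consecutive non-records.

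During the $k$th instruction, $N\ge N_0+4(k-1)$ and $N-\ell_\nu\le w+k$. Thus $N-\ell_\nu\le N/4$. ∎

### B. A register

Each register is represented by a *block* with rows $0,1,2,3$ and columns $L,R$. Write $\alpha_k=a_{kL}$ and $\beta_k=a_{kR}$. A call will traverse the profiles

$$
(0,L),\ (1,L),\ (2,L),\ (2,R),\ (3,R).
$$

The four switches occur, in order, at the zeros of

$$
G_1=\xi_0-\xi_1,\quad G_2=\xi_1-\xi_2,\quad G_3=\eta_L-\eta_R,\quad G_4=\xi_2-\xi_3 .
$$

The *content* of the register is the linear functional

$$
v=G_1-\tfrac52G_2-G_3+3G_4=\sum_{k=0}^3\phi_k\xi_k-\eta_L+\eta_R,
\qquad \phi=(1,-\tfrac72,\tfrac{11}2,-3).
$$

Let $\Lambda$ be a large integer and $\lambda=1/\Lambda$. Define $v^{(j)}$ by multiplying the first $j$ of the four $G$-terms in $v$ by $\lambda$. Then $v^{(j)}=v^{(j-1)}$ wherever $G_j=0$, and $v^{(4)}=\lambda v$.

We define the block by the eight linear equations

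$$
\beta_2=0,\quad \alpha_0-\beta_0=-1,\quad \alpha_3-\beta_3=3,\quad \phi\cdot\alpha=1,\quad \phi\cdot\beta=-1, \tag{4.2}
$$

$$
v^{(1)}(V(1,L))=v^{(2)}(V(2,L))=v^{(3)}(V(2,R))=0. \tag{4.3}
$$

At $\lambda=0$ these give successively $\beta_3=1$, $\alpha_3=4$ and $\alpha_2=5/2$. They then give $\frac32\alpha_1+\beta_1=-\frac74$ and $\alpha_1-\beta_1=\frac12$, and finally determine $\alpha_0,\beta_0$. So the system is nonsingular. For large $\Lambda$ it has a unique rational solution, with

$$
\alpha=(-\tfrac52,-\tfrac12,\tfrac52,4)+O(\lambda),\qquad
\beta=(-\tfrac32,-1,0,1)+O(\lambda).
$$

Up to $O(\lambda)$, the rates are as follows.

| Profile | $\dot G_1$ | $\dot G_2$ | $\dot G_3$ | $\dot G_4$ | Row leader | Column leader |
|---|---|---|---|---|---|---|
| $(0,L)$ | $-1$ | $-3$ | $2$ | $-3/2$ | $-3/2$ | $7/2$ |
| $(1,L)$ | $-3$ | $-2$ | $1/2$ | $-3/2$ | $1/2$ | $3/2$ |
| $(2,L)$ | $-2$ | $-4$ | $-3/2$ | $-1/2$ | $7/2$ | $-3/2$ |
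| $(2,R)$ | $-1/2$ | $-2$ | $-7/2$ | $0$ | $1$ | $1$ |
| $(3,R)$ | $-1/2$ | $-1$ | $-4$ | $-2$ | $2$ | $0$ |

The last equation in (4.3) gives the more precise value

$$
\dot G_4=-\kappa\ \text{ at }(2,R),\qquad 3\kappa=\lambda(8+O(\lambda))>0. \tag{4.4}
$$

### C. The payoff matrix

Take one block for each register. Add a row $r_q$ and a column $c_q$ for each state $q$. Let $\theta>0$ be a small rational number, and set

$$
\delta=\theta^3,\qquad u=(0,\ 3\theta^2,\ 6\theta+3\theta^2,\ 11\theta+2\theta^2),
$$

$$
b^0=(6,0,0,2),\qquad b^1=(\tfrac{49}{10},0,\tfrac15,2).
$$

Entries outside the blocks are zero, with the following exceptions.

1. If $q$ is non-halting, then for the strategies of block $\nu(q)$,
$$a_{k,c_q}=1+\delta-u_k,\qquad a_{r_q,L}=a_{r_q,R}=-1+5\theta^2.$$
2. For every $q$ and the strategies of block $p(q)$,
$$a_{k,c_q}=-b_k^{o(q)},\qquad a_{r_q,L}=a_{r_q,R}=\tfrac9{10}.$$
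3. If $q$ is non-halting,
$$a_{r_{q^0},c_q}=\tfrac9{10},\qquad a_{r_q,c_{q^0}}=-\tfrac15,\qquad a_{r_q,c_{q^1}}=-\tfrac1{10}.$$
4. If $q\ne q'$ have the same origin, $a_{r_q,c_{q'}}=-\frac12$.

By (4.1) and the absence of cycles of length two, no entry is prescribed twice. Also $a_{r_q,c_q}=0$. At $(r_*,c_*)$ the leaders have rate 1 and all other rates are at most $1/2$. This corner is therefore stable, and we denote it by $*$ as well.

Fix a block. Every outside row has equal entries in $L$ and $R$. The restriction of every outside column to the four block rows is orthogonal to $\phi$, because

$$
\phi\cdot\mathbf 1=\phi\cdot u=\phi\cdot b^0=\phi\cdot b^1=0.
$$

Extending $\phi$ by zero to the other rows, we have

$$
v(V(i,j))=\big[\phi_i+a_{iL}-a_{iR}\big]+\Big[\sum_k\phi_ka_{kj}-1_{j=L}+1_{j=R}\Big].
$$

Together with (4.2), this shows that on the strategies introduced so far,

$$
v(V(i,j))=0\quad\text{unless $i$ is row 1 or row 2 of this block.} \tag{4.5}
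$$

Finally, we enlarge the game to control its equilibrium.

**Lemma IV.2.** *Every rational matrix is the upper left block of a rational square matrix whose new entries have absolute value at most $1/100$, and whose only Nash equilibrium is the uniform profile.*

*Proof.* Let the given matrix have size $n_0\times m_0$, row sums $R_i$, column sums $C_j$ and total sum $\Sigma$. Complete it to size $n\times n$ by putting $-R_i/(n-m_0)$ in old row $i$, $-C_j/(n-n_0)$ in old column $j$, and $\Sigma/((n-n_0)(n-m_0))$ elsewhere. All row and column sums vanish, and the new entries tend to zero as $n\to\infty$.

Matrices with vanishing row and column sums are parametrized by their upper left $(n-1)\times(n-1)$ submatrix. If $n-1\ge n_0+m_0$, some permutation avoids the given block. The determinant of this submatrix is then a nonzero polynomial in its new entries. A small rational perturbation therefore gives rank $n-1$.

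The uniform profile is an equilibrium of value zero. An optimal $y$ satisfies $Ay\le0$ and $\mathbf 1^\top Ay=0$. Hence $Ay=0$, and $y$ is uniform. The same argument applies to the row player. ∎

From now on, $A$ denotes the enlarged matrix.

### D. One call

A score vector $z\ne0$ is *$q$-ready* if $r_q,c_q$ are the leaders and every other strategy has lag at least $\|z\|/200$. Write $v_\nu$ for the content of register $\nu$.

**Lemma IV.3.** *Let $\theta$ be sufficiently small and $\Lambda\ge1/\theta$. Let $q$ be non-halting and $z$ be $q$-ready. Put $S=\|z\|$ and $v=v_{\nu(q)}(z)$. Suppose that one of the following holds:*

$$
\text{case }0:\ 0\le\Lambda v\le10S,\qquad\qquad \text{case }1:\ \Lambda v\ge S/\delta^2 .
$$

*In case $o$, put $f=q^o$. There is a regular path from $z$, through block $\nu(q)$, with itinerary*

$$
(r_q,c_q),(0,c_q),(0,L),(1,L),(2,L),(2,R),(3,R),(3,c_f),(r_f,c_f).
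$$

*In each case its switching and terminal times are linear in $z$. Its endpoint $z'$ satisfies:*

*(a) All strategies other than $r_f,c_f$ have lag at least $\|z'\|/180$.*

*(b) Register $\nu(q)$ has content $\Lambda v$, and all other contents are unchanged.*

*(c) $\|z'\|\ge3S$. In case 0, $\|z'\|\le36S/\delta$. In case 1, $\Lambda v/3\le\|z'\|\le3\Lambda v$.*

*(d) The first segment lasts at least $S/(200\delta)$, and the whole path lasts at most $\|z'\|$.*

*Proof.* Call a state, and its row and column, a *candidate* if its origin is $\nu(q)$. The strategies added in Lemma IV.2 have rates of absolute value at most $1/100$ along the itinerary. They stay below the leaders in all the estimates that follow, and we omit them. Since score differences are linear on each segment, it suffices to check their signs at its endpoints.

**1. Waiting.** At $(r_q,c_q)$ both leaders have rate 1. Row $k$ of the called block has rate $1+\delta-u_k$, row $r_{q^0}$ has rate $9/10$, and all other rows have nonpositive rates. Columns $L,R$ have rate $1-5\theta^2$. Columns $c_{q^0},c_{q^1}$ have rates $1/5,1/10$. Other candidate columns have nonpositive rates, and all remaining columns have rates at most $1/2$.

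Only row 0 gains on its leader. It catches up after time

$$
T=\frac{\xi_{r_q}-\xi_0}{\delta}\in\Big[\frac S{200\delta},\frac{2S}\delta\Big].
$$

The state is then $T(V(r_q,c_q)+O(\delta))$. In particular, $c_{q^1}$ is strictly above every other candidate column of type 1. All these columns have identical entries against the called block, so this order persists while a row of the block leads.

**2. Entering the block.** At $(0,c_q)$, up to $O(\theta)$, row 0 has rate 2, rows $1,2,3$ have rate 1, and $r_q$ has rate 0. The columns $c_q,L,R$ have rates $0,5/2,3/2$. Both $L$ and $R$ start with lag $(5\theta^2+O(\theta^3))T$, so $L$ catches up first. In the next three segments $r_q$ and $c_q$ have rates $-1+O(\theta)$, and the table in Section IV.B applies.

We obtain the following values at the end of each segment. They are in units of $T$, with relative errors $O(\theta)$. The zeros are exact.

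| Profile | Duration | $(G_1,G_2,G_3,G_4)$ | Lag of $r_q$ | Lag of $c_q$ |
|---|---|---|---|---|
| $(r_q,c_q)$ | $1$ | $(3\theta^2,\,6\theta,\,O(\theta^3),\,5\theta)$ | $0$ | $0$ |
| $(0,c_q)$ | $2\theta^2$ | $(5\theta^2,\,6\theta,\,2\theta^2,\,5\theta)$ | $4\theta^2$ | $0$ |
| $(0,L)$ | $5\theta^2$ | $(0,\,6\theta,\,12\theta^2,\,5\theta)$ | $3\theta^2/2$ | $45\theta^2/2$ |
| $(1,L)$ | $3\theta$ | $(-9\theta,\,0,\,3\theta/2,\,\theta/2)$ | $9\theta/2$ | $15\theta/2$ |
| $(2,L)$ | $\theta$ | $(-11\theta,\,-4\theta,\,0,\,O(\theta^2))$ | $9\theta$ | $7\theta$ |

Every other strategy starts this step with lag at least $(1/10-O(\delta))T$. None can lead within the time $O(\theta T)$ that the step takes.

It remains to check that $G_4>0$ at the end of the last segment. By (4.5), the content equals $v$ until the switch to row 1. By (4.3), $v^{(1)}$ then equals $v$ along $(1,L)$, and $v^{(2)}$ equals $v$ along $(2,L)$. When $G_3=0$, this gives

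$$
3G_4=v-\lambda\big(G_1-\tfrac52G_2\big)=v+\lambda\theta T(1+O(\theta))>0. \tag{4.6}
$$

**3. Multiplying the content.** At $(2,R)$ the leaders have rate 1 and row 3 has rate $1+\kappa$. Candidate rows have rate $9/10$, and candidate columns of type 1 have rate $1/5$. All other rates are nonpositive. By (4.4) and (4.6), row 3 catches up after time

$$
T'=\tfrac18(\Lambda v+\theta T)(1+O(\theta)).
$$

The functional $v^{(3)}$ is constant along this segment, and it agrees with $v^{(4)}$ at the end. The new content is therefore exactly $\Lambda v$. By (4.5), it does not change on the remaining segments, and the other contents never change. This gives (b).

In case 0, $T'=O(\theta T)$. We put $U=T$, and the state is $U(V(r_q,c_q)+O(\theta))$.

In case 1, $T=O(\delta T')$. We put $U=T'$, and the state is $U(V(2,R)+O(\theta))$. Here $U=\frac18\Lambda v(1+O(\theta))$.

Measure scores and times in units of $U$ from now on, with errors $O(\theta)$. In both cases $c_f$ has score $0.2$ and is strictly above all other candidate columns. In case 1, this uses the order established in Step 1. The row $r_f$ has score $0.9$.

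If $f$ is non-halting, the strategies of block $\nu(f)$ and the row $r_{f^0}$ have scores at most 0. Indeed, $\nu(f)\ne\nu(q)$, the state $f^0$ is not a candidate, and $f^0\ne q$. If $f$ is halting, all statements about these strategies are to be omitted.

**4. Leaving the block.** At $(3,R)$, row 3 has rate 2, candidate rows have rate $0.9$, and other rows have nonpositive rates. All candidate columns have rate exactly 2, while $R$ has rate $-\kappa=O(\lambda)$. The columns $L,c_q$ fall further behind. The other non-candidate columns have scores at most $1/2$ and nonpositive rates. Thus $c_f$ catches up first, after time $0.4$.

At $(3,c_f)$, the column $c_f$ has rate 3 and all other columns have rates at most 2. Row 3 has rate $-1$, row $r_f$ has rate 0, and the other candidate rows have rate $-1/2$. The only rows with positive rates are $r_{f^0}$ and those of block $\nu(f)$. They start at scores at most 0 and have rates at most $1+\delta$. Hence $r_f$ takes over after time $0.54$. The scores are as follows.

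| End of | Row 3 | $r_f$ | Other candidate rows | Remaining rows | $c_f$ |
|---|---|---|---|---|---|
| $(2,R)$ | $1$ | $0.9$ | $\le0.9$ | $\le1$ | $0.2$ |
| $(3,R)$ | $1.8$ | $1.26$ | $\le1.26$ | $\le1$ | $1$ |
| $(3,c_f)$ | $1.26$ | $1.26$ | $\le0.99$ | $\le1$ | $2.62$ |

Finally, follow $(r_f,c_f)$ for time 1. The leaders reach $2.26$ and $3.62$. The rows of block $\nu(f)$ reach at most $1.54$, and its columns reach at most 1. Every other strategy has rate at most $0.9$. In the original units, all lags of non-leaders are therefore at least $U/10$.

All rates on the itinerary have absolute value at most 6, and the total duration is $(2.94+O(\theta))U$. Consequently $3U\le\|z'\|\le18U$, which gives (a), (c) and (d). Each switching time is obtained by dividing a linear function of $z$ by a fixed speed, and $U$ is one of the segment durations. This proves linearity. ∎

Fix $\theta$ as in the lemma, small enough that also $\delta<10^{-4}$. Then fix an integer

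$$
\Lambda\ge8\delta^{-2}(40/\delta)^{d+2}. \tag{4.7}
$$

## V. Long-run behavior of the Markov process

We first show that the stochastic process performs the entire computation.

**Theorem V.1 (Simulation).** *Consider a counter machine with one marked non-halting instruction. There are a rational zero-sum game whose only Nash equilibrium is uniform, a corner $*$ and a row $r$ with the following property. From an input $w$ and a rational $\varepsilon>0$, one can compute a rational point of $\mathcal D$ such that the solution of (3.1) with $\sigma=1$ started there satisfies, with probability at least $1-\varepsilon$:*

*(a) If the machine halts on $w$, then $(X(t),Y(t))\to *$.*

*(b) If it does not halt, then $t^{-1}\int_0^tX(s)\,ds$ does not converge.*

*(c) $X_r(t)\to0$ if and only if the marked instruction is executed finitely often.*

*Proof.* Use the game of Section IV. All constants below depend only on this game.

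**1. Initial condition.** Take $N_0\ge4w+4$ and the initial levels of Lemma IV.1. Let $q_0$ be the initial state. Give $r_{q_0}$ and $c_{q_0}$ the score $\Lambda^{N_0}\ln2$. Give column $L$ of block $\nu$ the score $-\Lambda^{\ell_\nu}\ln2$, and set all other scores to zero. This vector $z_0$ is $q_0$-ready, and $v_\nu(z_0)=\Lambda^{\ell_\nu}\ln2$. It defines rational mixed strategies, since every exponentiated score is an integer power of 2.

**2. Induction over the calls.** After $s$ calls, let $q_s$, $\ell_\nu^s$ and $N_s$ be the state, levels and maximum of the record machine. Let $K_s\le d+2$ be the number of calls since the last record, with $K_0=0$. We construct stopping times $\tau_s$, with $\tau_0=0$, such that $z_s=Z(\tau_s)$ is $q_s$-ready and, with $S_s=\|z_s\|$,

$$
\tfrac12\le v_\nu(z_s)\Lambda^{-\ell_\nu^s}\le1,\qquad
\tfrac1{10}\Lambda^{N_s}\le S_s\le4(40/\delta)^{K_s}\Lambda^{N_s}. \tag{5.1}
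$$

These conditions hold for $s=0$. Suppose that they hold through step $s$, and that $q_s$ is non-halting. Let $v$ be the content of the register that it calls.

If the call is not a record, then $0\le\Lambda v\le\Lambda^{N_s}\le10S_s$. If it is a record, then $\Lambda v\ge\frac12\Lambda^{N_s+1}\ge S_s/\delta^2$ by (4.7). So Lemma IV.3 applies with the correct outcome. Let $\tau_{s+1}-\tau_s$ be the duration of its path, and let $z'$ be the endpoint.

For each state and case, the admissible vectors of norm 1 form a compact set. By Lemma III.2 and the strong Markov property, the process stays within $CS_s^{2/3}$ of the path, except with conditional probability at most $CS_s^{-1/3}$. Suppose that it does so.

For $N_0$ large, Lemma IV.3(a) shows that $z_{s+1}$ is $q_{s+1}$-ready, and part (c) gives $S_{s+1}\ge2S_s$. After a non-record, $S_{s+1}\le40S_s/\delta$. After a record, $\|z'\|\Lambda^{-N_{s+1}}\in[1/6,3]$. This proves the bounds on $S_{s+1}$ in (5.1).

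For the contents, part (b) and $\ell_\nu^s\ge3N_s/4$ give

$$
\left|v_\nu(z_{s+1})\Lambda^{-\ell_\nu^{s+1}}-v_\nu(z_s)\Lambda^{-\ell_\nu^s}\right|
\le C\Lambda^{2N_s/3-3N_s/4}=C\Lambda^{-N_s/12}.
$$

The maximum increases at least once in every $d+3$ calls. These errors therefore sum to at most $C'\Lambda^{-N_0/12}$, which is below $1/10$ for $N_0$ large. The normalized contents start at $\ln2$, so they remain in $[1/2,1]$. This closes the induction.

Since $S_s\ge2^sS_0$, the probability that tracking ever fails is at most $C''S_0^{-1/3}$.

**3. Halting runs.** If the machine halts, the process reaches a $*$-ready vector of norm at least $S_0$. As $S_0\to\infty$, the corresponding mixed profiles converge uniformly to $*$. By Lemma III.3, the conditional probability of fixation tends to 1. The formula for $\chi$ in the Appendix bounds the failure probability by $Ce^{-cS_0}$. We can thus compute $N_0$ from $w$ and $\varepsilon$ so that the total failure probability is at most $\varepsilon$. This proves (a).

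**4. Infinite runs.** By Lemma IV.3(d), $\tau_s\le2\sum_{k=1}^sS_k\le4S_s$. The first segment of the next path lasts $T_s\ge S_s/(200\delta)$. During its first half, $X_{r_{q_s}}=1-o(1)$ uniformly as $s\to\infty$. At time $\tau_s+T_s/2$, the corresponding coordinate of the time average is therefore at least

$$
(1+1600\delta)^{-1}-o(1)>\tfrac23.
$$

Since $q_{s+1}\ne q_s$, the time averages do not converge. This proves (b).

For (c), let $q$ be the state reached after the first call of the marked instruction, and put $r=r_q$. That call is always a record, so $q$ is visited exactly once per execution. If $q$ is visited infinitely often, then $\limsup X_r(t)=1$. Otherwise, either the machine halts and (a) applies, or $r$ is absent from all sufficiently late itineraries. In the latter case, compactness and tracking give it a lag of at least $cS_s$ throughout $[\tau_s,\tau_{s+1}]$. Hence $X_r(t)\to0$. ∎

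We can now prove the main result. Its first part needs no specially prepared initial condition.

**Theorem V.2 (Uncomputable outcomes).** *There are a rational zero-sum game whose only Nash equilibrium is uniform, a corner $*$ and a row $r$ such that the following hold for (3.1) with $\sigma=1$. Write $h$ for the fixation probability of $*$.*

*(a) For every computable $(x,y)\in\mathcal D$, the number $h(x,y)$ is Turing equivalent to the halting problem. In particular, it is uncomputable and transcendental.*

*(b) For every $(x,y)\in\mathcal D$, each weak limit point $\mu$ as $t\to\infty$ of the laws of $(X(t),Y(t))$, or of their time averages, satisfies $\mu(\{*\})=h(x,y)$.*

*(c) No algorithm distinguishes rational points of $\mathcal D$ with $h\ge0.99$ from those where the time average of $X$ fails to converge with probability at least $0.99$.*

*(d) No algorithm, even with a halting oracle, distinguishes rational points of $\mathcal D$ with $\mathbb P(X_r\to0)\ge0.99$ from those with $\mathbb P(X_r\to0)\le0.01$.*

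*Proof.* Apply Theorem V.1 to the following machine. On input $2w$, it simulates the $w$th Turing machine on the empty input, and halts if that machine does. On input $2w+1$, it enumerates the $w$th recursively enumerable set, and executes the marked instruction once for each new element.

Part (c) follows from the undecidability of halting. Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete, and hence undecidable with a halting oracle [21]. This gives (d).

For (b), take $\chi$ from Lemma III.3. For every integer $k\ge1$ we have $P_t\chi^k\le P_t\chi\le h$. Fatou's lemma gives $\liminf_tP_t\chi^k\ge h$. Therefore $\int\chi^k\,d\mu=h(x,y)$. Letting $k\to\infty$ proves (b).

For (a), let $z_0$ be the computable vector of logarithms of $(x,y)$. The number

$$
h(z_0)=\sup_{t\in\mathbb N}P_t\chi(z_0)
$$

is the supremum of a computable sequence, so a halting oracle computes it.

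Conversely, suppose that we have an oracle for $h(z_0)$. Given $w$, compute the score vector $z$ of Theorem V.1 for input $2w$ and $\varepsilon=1/10$. Then $h(z)\ge0.9$ if the $w$th machine halts, and $h(z)\le0.1$ otherwise. Apply Lemma III.4 to $g=h-P_t\chi$. Since $P_1h=h$, we obtain

$$
\big(h(z)-P_{t+1}\chi(z)\big)^2\le H\big(h(z_0)-P_{t+1}\chi(z_0)\big),
$$

where an integer $H\ge e^{b^2}$ is computable from $w$. The right side tends to zero. Using the oracle, we can search for a $t$ at which it is less than $1/100$. The computable number $P_{t+1}\chi(z)$ is then at least $0.8$ in the halting case and at most $0.1$ otherwise. This decides the halting problem. ∎

**Remark V.3.**

(i) Part (a) applies to the Nash equilibrium itself. Started there, the deterministic dynamics never moves.

(ii) The approximations $P_t\chi$ converge to $h$, but at no computable interior point do they have a computable rate of convergence. The simulation time needed for a prescribed accuracy cannot be bounded by a computable function.

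(iii) The reinforcement terms $X$ and $Y$ in (3.2) are essential to the construction. Our argument does not cover the models of [6, 9], whose logarithmic coordinates have no such terms.

## VI. Examples revisited

We now let the noise vary, to locate the regime in which Theorem V.2 operates.

**Proposition VI.1.** *Let $A$ be rational.*

*(a) If a corner is not a Nash equilibrium, its fixation probability vanishes on $\mathcal D$ for all sufficiently small $\sigma$.*

*(b) If $\sigma^2$ is rational and $\sigma^2>\max a_{ij}-\min a_{ij}$, the process converges to a corner almost surely. All fixation probabilities are then computable at computable interior points.*

*Proof.* On the event of convergence to $(i,j)$, the score equations give

$$
t^{-1}\ln(X_i/X_k)\to a_{ij}-a_{kj}+\sigma^2,\qquad
t^{-1}\ln(Y_j/Y_l)\to a_{il}-a_{ij}+\sigma^2
$$

for $k\ne i$ and $l\ne j$. These limits must be nonnegative. If there is a profitable deviation, one of them is negative for small $\sigma$. This proves (a).

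In (b), every corner is stable after rescaling to unit noise. The drift is bounded. Hence, from any state, the Brownian increments over one time unit give the current leaders any prescribed advantage with probability bounded away from zero. By Lemma III.3, the probability of fixation at some corner has a positive lower bound independent of the state. Lévy's zero-one law shows that it equals 1.

Each fixation probability can be approximated effectively from below. There are finitely many and they sum to 1, so each can also be approximated effectively from above. ∎

**Matching Pennies.** For payoffs $\pm1$, the proof shows that fixation is impossible when $\sigma^2<2$. This is the regime of the expanding paths in Example III.1. For rational $\sigma^2>2$, fixation is certain and its probabilities are computable.

**The universal game.** Keep the matrix of Theorem V.2 fixed, and start at its Nash equilibrium. The fixation probability of $*$ is zero for all small $\sigma$. It is uncomputable at $\sigma=1$. Since all entries lie in $[-6,6]$, it is computable again for every rational $\sigma^2>12$.

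## VII. Conclusion

Knowing that the invariant measures are carried by the corners does not make their weights accessible. At intermediate noise, one rational zero-sum game has a limiting weight that encodes the halting problem from every computable interior starting point. There is consequently no algorithmic description of fixation probabilities or extinction that covers all zero-sum games and all noise levels.

Two questions remain open. Our registers rely on exact linear identities, and we do not know whether fixation probabilities are computable from the payoffs for almost every game. We also have not determined whether the existence of a physical measure is decidable from the payoff matrix. That would require control of the trajectories that leave the simulation.

## Appendix: Proofs for Section III

**Proof of Lemma III.2.** Put $E=S^{2/3}$. The terminal times are bounded on $\mathcal C$. By Doob's inequality, $\sup_{t\le S\tau(z)}\|B(t)\|\le E$ with probability $1-O(S^{-1/3})$. We argue pathwise on this event.

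By compactness, there are $\gamma,\gamma'>0$ such that the scaled path has the following properties. The windows $[S(t_j-\gamma),S(t_j+\gamma)]$, for $1\le j\le k$, are disjoint and lie in $(0,S\tau)$. Outside them, every non-leader has lag at least $\gamma'S$. In the $j$th window, the same holds for every strategy outside $Q_{j-1}$ and $Q_j$.

Stop when the tracking error first reaches $\gamma'S/4$. Until then, these lagging strategies have probabilities at most $e^{-\gamma'S/2}$. Discarding them changes the integrated drift by $O(1)$. On each interval between windows, the error therefore increases by $O(E)$.

Suppose that the error is $O(E)$ on entering the $j$th window, and measure time $t$ from its center. Let $g$ be the outgoing score minus the incoming score. Put

$$
\pi=(1+e^g)^{-1},\qquad \Pi(t)=\int_{-\gamma S}^t\pi .
$$

Apart from the discarded terms, the drift of $Z$ is $(1-\pi)V(Q_{j-1})+\pi V(Q_j)$. If $\kappa_j>0$ is the closing speed on the regular path, the drift of $g$ is $-\kappa_j-2\pi$. Thus

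$$
g(t)=-\kappa_jt-2\Pi(t)+O(E).
$$

For $t\ge0$, we have $1-\pi\le\min(1,e^{-\kappa_jt+CE})$, whose integral is $O(E)$.

For $t<0$, as long as $\Pi\le1$ we have $\pi\le e^{\kappa_jt+2+CE}$, and hence $\Pi(t)\le\kappa_j^{-1}e^{\kappa_jt+2+CE}$. So $\Pi$ cannot reach 1 before time $-C'E$, and it is at most $1+C'E$ up to time 0.

It follows that $\int|\pi-1_{t>0}|\,dt=O(E)$, so the error remains $O(E)$ throughout the window. There are finitely many windows, and the error is therefore $O(E)$ up to the stopping time. Since $E=o(S)$, the stopping time does not occur for large $S$. ∎

**Proof of Lemma III.3.** For each strategy $a$ outside the corner, let $g_a$ be the score of the same player's corner strategy minus the score of $a$. Each $g_a$ has quadratic variation $2t$. By stability, there is a rational $\rho>0$ such that all their drifts are at least $\rho$ in a neighborhood of the corner.

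Put $\Psi=\sum_ae^{-\rho g_a}$. Choose a rational $\varepsilon_0>0$ such that $\{\Psi\le\varepsilon_0\}$ lies in that neighborhood. By Itô's formula, $\Psi$ is a supermartingale until it reaches $\varepsilon_0$. Starting below this level, it reaches it with probability at most $\Psi/\varepsilon_0$. If it never does, all $g_a$ tend to infinity almost surely. Hence

$$
h\ge\chi:=(1-\Psi/\varepsilon_0)_+ .
$$

Each $e^{-\rho g_a}$ is a positive power of a ratio of strategy probabilities. So $\chi$ extends continuously to $\overline{\mathcal D}$ and equals 1 only at the corner. The Markov property gives $P_t\chi\le P_th=h$, and Fatou's lemma gives $\liminf_tP_t\chi\ge h$.

Finally, $F$ and $\chi$ are bounded, computable and Lipschitz in the scores, with explicit constants. The Euler scheme therefore approximates $P_t\chi(z)$ with an explicit error bound. Each approximation is a finite-dimensional Gaussian integral of a bounded computable Lipschitz function, and can be evaluated to any accuracy. ∎

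**Proof of Lemma III.4.** Start $Z$ at $z_0$, and put $\hat Z(t)=Z(t)+(1-t)(z-z_0)$ for $0\le t\le1$. Then $\hat Z(0)=z$, $\hat Z(1)=Z(1)$, and

$$
d\hat Z=F(\hat Z)\,dt+dB+\psi\,dt,\qquad \psi=F(Z)-F(\hat Z)-(z-z_0).
$$

We have $|\psi|_2\le b$. By Girsanov's theorem, $\hat Z$ has the law of the process started at $z$ under a measure whose density $D$ satisfies $\mathbb ED^2\le e^{b^2}$. The Cauchy–Schwarz inequality and $g^2\le g$ give

$$
(P_1g(z))^2=\big(\mathbb E[D\,g(Z(1))]\big)^2\le e^{b^2}P_1g(z_0).\qquad∎
$$
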